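# The exact Hölder exponent for global convergence of the SCG-type projection method for monotone equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Ou and Li proved that their derivative-free SCG-type projection method converges for solvable, Lipschitz continuous monotone equations with convex constraints. We determine how much continuity the unmodified method needs. Let the mapping be continuous and monotone on $R^n$, with a feasible zero. No further regularity is needed if the mapping is paramonotone or has a zero in the interior of the feasible set. In general, the method converges if the modulus of continuity on bounded sets is $o(h^{\nu})$, where $\nu=4\sqrt2/(1+4\sqrt2)\approx0.8498$. This is sharp in every dimension $n\ge4$: for every choice of parameters, the method fails on some problem with modulus $O(h^\nu)$. We also prove linear convergence under a local error bound and scale-invariant conditions that allow the mapping to be non-Lipschitz in every neighbourhood of the solution.

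**Keywords** Monotone equations · Scaled conjugate gradient method · Projection method · Hölder continuity · Global convergence · Error bound

**Mathematics Subject Classification** 65H10 · 65K05 · 47H05

## 1 Introduction

This paper is concerned with the constrained system

$$F(x)=0,\quad x\in X, \tag{1.1}$$

where $X\subseteq R^n$ is closed and convex, and $F\colon R^n\to R^n$ is continuous and satisfies

$$(F(x)-F(y))^T(x-y)\ge0,\quad \forall x,y\in R^n. \tag{1.2}$$

We impose the hypotheses on all of $R^n$ because the methods below evaluate $F$, and use its monotonicity, at infeasible trial points. We write $X^*$ for the solution set, $\|\cdot\|$ for the Euclidean norm, $P_X$ for the projection onto $X$, and $F_k$ for $F(x_k)$.

Many derivative-free methods for (1.1) combine the hyperplane projection step of Solodov and Svaiter [1] with a direction from unconstrained optimization. Zhang and Zhou [2] and Yu et al. [3] used the spectral direction of Barzilai and Borwein [4]. Ou and Li [5] used the scaled conjugate gradient (SCG) direction of Andrei [6], which comes from a self-scaling memoryless BFGS update. For Lipschitz continuous $F$ they proved global convergence [5, Theorem 3.4]. They also obtained a Q-linear rate for the distance to $X^*$ under a local error bound, and an R-linear rate for the iterates under strong monotonicity [5, Theorems 3.6 and 3.8].

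Lipschitz continuity is known to be unnecessary for global convergence when the directions satisfy

$$F_k^Td_k\le-C_1\|F_k\|^2,\qquad \|d_k\|\le C_2\|F_k\| \tag{1.3}$$

with fixed positive constants; see the unified analysis in [7] and its account in [8, Sect. 2]. Gonçalves and Menezes [9] study a framework with safeguarded directions. Hamiss, Alshahrani and Syed [10] recently proved convergence without Lipschitz continuity for a direction of Perry type. The linear rate theorems that we know for this class of methods, such as those in [5, 7, 8], still assume Lipschitz continuity.

These results do not settle the behaviour of the SCG method. Its scaling has no lower safeguard, and (1.3) is derived in [5] from the Lipschitz condition itself. Without that condition the direction can become arbitrarily short, or almost orthogonal to $F_k$.

We analyze the method without (1.3) and obtain three results for solvable problems.

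1. The iterates always have a cluster point that solves the associated variational inequality. They converge to a solution of (1.1) if $F$ is paramonotone, or if $X^*$ meets the interior of $X$, or if the modulus of continuity of $F$ on bounded sets is $o(h^\nu)$ (Theorem 3.4). Here and throughout,
$$\nu=\frac{4\sqrt2}{1+4\sqrt2}=0.8497\ldots,\qquad\text{so that}\qquad \frac{\nu}{1-\nu}=4\sqrt2. \tag{1.4}$$
2. The linear rate theorems of [5] extend to a class of mappings that are not Lipschitz near the solution (Theorem 3.5). A corresponding statement holds for all directions satisfying (1.3) (Corollary 3.6).
3. For $n\ge4$, the condition $o(h^\nu)$ cannot be replaced by $O(h^\nu)$, even if the solution is unique and a global error bound holds (Theorem 4.1). In particular, the convergence theorems based on (1.3) cannot be extended to the SCG method for all continuous monotone mappings.

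Section 2 recalls the method and estimates a single iteration. Section 3 proves the convergence theorems, Sect. 4 constructs the counterexample, and Sect. 5 concludes.

## 2 The method and its basic properties

Fix $t>0$. With $s_k=x_{k+1}-x_k$, $w_k=F_{k+1}-F_k+ts_k$ and $\theta_{k+1}=\|s_k\|^2/w_k^Ts_k$, the SCG matrix is

$$Q_{k+1}=\theta_{k+1}I-\theta_{k+1}\frac{w_ks_k^T+s_kw_k^T}{w_k^Ts_k}+\Big(1+\theta_{k+1}\frac{\|w_k\|^2}{w_k^Ts_k}\Big)\frac{s_ks_k^T}{w_k^Ts_k}. \tag{2.1}$$

The following is Algorithm 2.1 of [5] with stopping tolerance zero.

**Algorithm 2.1**

**Step 0** Choose $x_0\in X$, $\beta,\sigma,t>0$, $\rho\in(0,1)$ and $\lambda_{\min}\in(0,1]$. Let $k=0$.

**Step 1** Stop if $F_k=0$.

**Step 2** Let $d_k=-Q_kF_k$, where $Q_0=I$.

**Step 3** Choose $\lambda_k\in[\lambda_{\min},1]$. Let $\alpha_k$ be the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ such that

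$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\gamma_k(\alpha)\|d_k\|^2, \tag{2.2}$$

where $\gamma_k(\alpha)=\lambda_k+(1-\lambda_k)\|F(x_k+\alpha d_k)\|$. Put $z_k=x_k+\alpha_kd_k$ and $g_k=F(z_k)$.

**Step 4** With $\hat g_k=g_k/\|g_k\|$ and $\delta_k=\hat g_k^T(x_k-z_k)$, put $x_{k+1}=P_X[x_k-\delta_k\hat g_k]$. Increase $k$ by one and return to Step 1.

From now on we assume:

**A1** $X^*$ is nonempty.

We use the notation

$$R_k=\operatorname{dist}(x_k,X^*),\qquad \ell_k=\|x_k-z_k\|,\qquad \hat s_k=\frac{s_k}{\|s_k\|},\qquad \chi_k=\frac{\|s_k\|}{\delta_k}.$$

Thus $\chi_k$ is the fraction of the step length that survives the projection onto $X$.

**Lemma 2.1** *Let $x_k\in X$ and $F_k^Td_k<0$. Then Step 3 terminates, $g_k\ne0$, $s_k\neq0$, and for all $x\in X$ and $\bar x\in X^*$,*

$$\sigma\lambda_{\min}\ell_k^2\le\delta_k\|g_k\|\le\ell_k\|F_k\|, \tag{2.3}$$

$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\delta_k^2, \tag{2.4}$$

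$$(\delta_k\hat g_k+s_k)^T(x-x_{k+1})\ge0, \tag{2.5}$$

$$\hat g_k^T(x_k-x)\le\chi_k(\delta_k+\|x_k-x\|), \tag{2.6}$$

$$\delta_k\le\min\{\ell_k,R_k\},\qquad \frac{\delta_k}{2R_k}\le\chi_k\le-\hat g_k^T\hat s_k\le1. \tag{2.7}$$

*Proof* By continuity, (2.2) holds for small $\alpha$. It gives $g_k\neq 0$ and the first inequality in (2.3). The second follows from (1.2).

Monotonicity gives $g_k^T(z_k-\bar x)\ge0$, so $\hat g_k^T(x_k-\bar x)\ge\delta_k$. This yields $\delta_k\le R_k$ and, since $P_X$ is nonexpansive, (2.4). The bound $\delta_k\le\ell_k$ is immediate.

Inequality (2.5) characterizes the projection. It implies

$$\delta_k\hat g_k^T(x_k-x)\le s_k^T(x-x_k)-\|s_k\|^2-\delta_k\hat g_k^Ts_k,$$

and hence (2.6). Taking the nearest solution for $x$ in (2.6) gives $\delta_k\le2R_k\chi_k$, so $s_k\ne0$. Taking $x=x_k$ in (2.5) gives $\chi_k\le-\hat g_k^T\hat s_k$. □

We measure the quality of a direction by

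$$c_k=\frac{-F_k^Td_k}{\|F_k\|\|d_k\|},\qquad p_k=\frac{-F_k^Td_k}{\|F_k\|^2},$$

and we put

$$\Lambda_k=\frac{\|w_k\|}{\|s_k\|},\qquad m_k=\frac{|F_{k+1}^T\hat s_k|}{\|F_{k+1}\|}.$$

The next lemma uses the classical product form of the BFGS update (cf. [11]).

**Lemma 2.2** *Let $s_k\ne0$ and $F_{k+1}\ne0$. Then*

$$Q_{k+1}=\theta_{k+1}T^TT,\qquad T=I-b\hat s_k^T,\qquad b=\theta_{k+1}\frac{w_k}{\|s_k\|}-\hat s_k, \tag{2.8}$$

*and the following bounds hold:*

(a) $c_{k+1}\ge t^2/(4\Lambda_k^2)$ *and* $p_{k+1}\ge t/(4\Lambda_k^2)$;

(b) $c_{k+1}\ge t/(4\Lambda_k)$ *if* $m_k\le t/(2\Lambda_k)$;

(c) $c_{k+1}\ge m_k^2/3$ *and* $p_{k+1}\ge m_k^2/\Lambda_k$.

*Proof* We drop the indices. By (1.2), $t\le1/\theta\le\Lambda$. Also $b^T\hat s=0$ and $1+\|b\|^2=\theta^2\Lambda^2$. Substituting $ws^T/w^Ts=(\hat s+b)\hat s^T$ into (2.1) gives

$$Q=\theta\big(I-b\hat s^T-\hat sb^T+\|b\|^2\hat s\hat s^T\big),$$

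which is (2.8). Since $T^{-1}=I+b\hat s^T$, both $\|T\|$ and $\|T^{-1}\|$ are at most $1+\|b\|\le2\theta\Lambda$. With $U=\|TF_{k+1}\|/\|F_{k+1}\|$ we have

$$p=\theta U^2,\qquad c\ge U/(1+\|b\|).$$

Part (a) follows from $U\ge1/(2\theta\Lambda)$ and $\theta\le1/t$. In (b), $U\ge1-\|b\|m\ge1/2$.

For (c), the identity $\hat s^TT=\hat s^T$ gives $U\ge m$. Also $\|b\|m\le U+1$, so $1+\|b\|\le(U+2)/m\le3U/m^2$ when $m>0$. Both bounds follow. □

By induction, the algorithm is well defined. We assume that it does not stop, since otherwise it has found a solution. By (2.4), $\{x_k\}$ is bounded and $\{R_k\}$ is nonincreasing. By (2.3), $\{z_k\}$ is bounded, and hence so is $\{g_k\}$. Using (2.4) and (2.3) again, we get

$$\delta_k\to0,\qquad \ell_k\to0. \tag{2.9}$$

## 3 Convergence analysis

A *modulus* is a nondecreasing function $\varphi\colon[0,\infty)\to[0,\infty)$ with $\varphi(\eta)\to0$ as $\eta\to0$. Define the relative step lengths

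$$\Delta_k=\delta_k/R_k,\qquad S_k=\|s_k\|/R_k=\chi_k\Delta_k.$$

By (2.7),

$$0<\Delta_k^2/2\le S_k\le\Delta_k\le1. \tag{3.1}$$

Both global and linear convergence will follow from a positive lower bound on $\Delta_k$. We derive such bounds under the following condition on the iterates, which we verify separately in each theorem.

**(H)** There are $\kappa_1,\kappa_2,r>0$ and a modulus $\varphi$ such that, for all large $k$, we have $\kappa_1R_k\le\|F_k\|\le\kappa_2R_k$ and

$$\|F(y)-F_k\|\le R_k\,\varphi(\|y-x_k\|/R_k)\quad\text{whenever }\|y-x_k\|\le r.$$

**Lemma 3.1** *Suppose that* (H) *holds. There is $C>0$ such that, with $\tilde\varphi(\Delta)=C[\varphi(C\sqrt\Delta)+\sqrt\Delta]$, for all large $k$,*

$$\|g_k\|\le CR_k,\qquad \|g_k-F_k\|+\|F_{k+1}-F_k\|\le R_k\tilde\varphi(\Delta_k), \tag{3.2}$$

$$\Lambda_k\le t+\varphi(S_k)/S_k, \tag{3.3}$$

$$c_k\le\tilde\varphi(\Delta_k)\quad\text{or}\quad p_k\le C\Delta_k. \tag{3.4}$$

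*Moreover, if $\Delta_{k+1}\to0$ along an infinite set of indices $k$, then $\Delta_k\to0$ along the same set.*

*Proof* By (2.9), the points used below are within distance $r$ of $x_k$ for large $k$. From (2.3), $\ell_k=O(R_k)$, so (H) gives $\|g_k\|=O(R_k)$. Then (2.3) gives $\ell_k/R_k=O(\sqrt{\Delta_k})$. Since $\|s_k\|\le\ell_k$, both (3.2) and (3.3) follow from (H).

If $\alpha_k<\beta$, the step $\alpha_k/\rho$ violates (2.2). Therefore

$$c_k\|F_k\|\le R_k\varphi\big(\ell_k/(\rho R_k)\big)+\sigma\gamma_k(\alpha_k/\rho)\ell_k/\rho.$$

The factors $\gamma_k(\alpha_k/\rho)$ are bounded, so the first alternative in (3.4) holds. It also holds if $c_k\|F_k\|\le2\|g_k-F_k\|$. In the remaining case $\alpha_k=\beta$ and

$$\delta_k\|g_k\|\ge\ell_k\big(c_k\|F_k\|-\|g_k-F_k\|\big)\ge\tfrac12\ell_kc_k\|F_k\|=\tfrac12\beta p_k\|F_k\|^2,$$

which gives the second alternative.

Finally, suppose that $\Delta_k$ is bounded away from zero along a subsequence. By (3.1) and (3.3), $\Lambda_k$ is bounded there. Lemma 2.2(a) and (3.4) then bound $\Delta_{k+1}$ away from zero along that subsequence. □

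If the projection does not shorten the steps too much, any modulus is sufficient.

**Lemma 3.2** *If* (H) *holds and $\inf_k\chi_k>0$, then $\inf_k\Delta_k>0$.*

*Proof* Otherwise there is an infinite set of indices along which $\Delta_{k+1}\le\Delta_k$ and $\Delta_{k+1}\to0$. All limits are taken along this set. By Lemma 3.1, $\Delta_k\to0$.

From (2.7) and (3.2), $m_k\ge\chi_k-o(1)$. Lemma 2.2(c) therefore excludes the first alternative of (3.4) at index $k+1$. The second gives $1/\Lambda_k=O(\Delta_{k+1})$. But (3.3) gives

$$\Lambda_k\Delta_k\le\frac{tS_k+\varphi(S_k)}{\chi_k}\to0.$$

Hence $\Delta_k=o(\Delta_{k+1})$, a contradiction. □

When $\chi_k$ can be small, we have to consider consecutive iterations together. The idea is that the better bound in Lemma 2.2(b) can be unavailable only if the preceding projection retained a comparatively large part of its step.

**Lemma 3.3** *If* (H) *holds with $\varphi(\eta)=o(\eta^\nu)$ as $\eta\to0$, then $\inf_k\Delta_k>0$.*

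*Proof* Put

$$u_k=\log(2/\Delta_k),\qquad v_k=\log(2/S_k),\qquad V_k=u_ku_{k+1}/v_k.$$

By (3.1), $0<u_k\le v_k\le2u_k$, so $u_{k+1}/2\le V_k\le u_{k+1}$.

Suppose that $\inf_k\Delta_k=0$. Then $\{V_k\}$ is unbounded, and there is an infinite set of indices along which $V_k\to\infty$ and

$$1\le\frac{V_k}{V_{k-1}}=\frac{u_{k+1}}{v_k}\cdot\frac{v_{k-1}}{u_{k-1}}. \tag{3.5}$$

All limits are taken along this set. We have $\Delta_{k+1}\to0$, and two applications of Lemma 3.1 give $\Delta_k\to0$ and $\Delta_{k-1}\to0$. Note that $\tilde\varphi(\Delta)=o(\Delta^{\nu/2})$.

For $j\in\{k-1,k\}$, (3.3) yields

$$S_j^{1-\nu}=o(1/\Lambda_j). \tag{3.6}$$

Lemma 2.2(a) and (3.4) give $\Lambda_j^{-2}=o(\Delta_{j+1}^{\nu/2})$. Combining these estimates with (1.4), we obtain for large $k$

$$S_j\le\Delta_{j+1}^{\sqrt2},\qquad u_{j+1}\le v_j/\sqrt2+O(1),\qquad j\in\{k-1,k\}. \tag{3.7}$$

After passing to a subset, one of the following cases holds at every index.

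*Case 1: $m_k\le t/(2\Lambda_k)$.* Parts (a) and (b) of Lemma 2.2, together with (3.4), give $1/\Lambda_k=o(\Delta_{k+1}^{\nu/2})$. By (3.6), $u_{k+1}\le v_k/(2\sqrt2)+O(1)$. Since $v_{k-1}\le2u_{k-1}$, the right side of (3.5) is at most $1/\sqrt2+o(1)$. This is a contradiction.

*Case 2: $m_k>t/(2\Lambda_k)$.* By (3.6), $S_k^{1-\nu}=o(m_k)$.

We now bound $m_k$ from above. By (2.7), $g_k^T\hat s_k\le0$. Inequality (2.5) at index $k-1$, with $x=x_{k+1}$, gives $\hat g_{k-1}^T\hat s_k\ge-\chi_{k-1}$. Therefore

$$|F_{k+1}^T\hat s_k|\le\chi_{k-1}\|g_{k-1}\|+\|F_{k+1}-g_{k-1}\|+\|F_{k+1}-g_k\|.$$

Since $R_{k+1}\ge(1-\Delta_k)(1-\Delta_{k-1})R_{k-1}$, it follows from (H), (3.2) and (3.1) that

$$m_k=O\big(\chi_{k-1}+S_{k-1}^{\nu/4}+S_k^{\nu/4}\big).$$

By (3.7) and (3.1), $S_{k-1}=O(S_k^{1/\sqrt2})$. As $\nu/(4\sqrt2)=1-\nu$, the last two terms are $O(S_k^{1-\nu})=o(m_k)$. Thus $m_k=O(\chi_{k-1})$, and so $S_k^{1-\nu}\le\chi_{k-1}$ for large $k$.

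Taking logarithms and using (3.7), we find

$$v_{k-1}-u_{k-1}\le(1-\nu)v_k\le2(1-\nu)u_k\le\sqrt2(1-\nu)v_{k-1}+O(1).$$

Together with (3.7) for $j=k$, this bounds the right side of (3.5) by

$$\frac{1}{\sqrt2\,\big(1-\sqrt2(1-\nu)\big)}+o(1)=\frac{1+4\sqrt2}{6+\sqrt2}+o(1).$$

The constant is less than $0.9$, which again contradicts (3.5). □

Our replacement for the Lipschitz assumption of [5] is the following.

**A2** On every bounded set, the modulus of continuity $\omega$ of $F$ satisfies $\omega(h)=o(h^\nu)$ as $h\to0$.

This holds if $F$ is locally Hölder continuous with an exponent greater than $\nu$, for example $0.85$.

A monotone mapping is *paramonotone* if equality in (1.2) implies $F(x)=F(y)$. Strictly monotone mappings and gradients of convex functions have this property [12]. We also consider the variational inequality

$$\bar x\in X,\qquad F(\bar x)^T(x-\bar x)\ge0,\quad\forall x\in X. \tag{3.8}$$

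**Theorem 3.4** *Let $F$ be continuous and monotone, let* A1 *hold, and let $\{x_k\}$ be generated by Algorithm* 2.1. *Then some cluster point of $\{x_k\}$ solves* (3.8). *The whole sequence converges to a solution of* (1.1) *in each of the following cases:*

(a) *every solution of* (3.8) *is a zero of $F$, which is true if $F$ is paramonotone or $X^*\cap\operatorname{int}X\ne\emptyset$, and in particular if $X=R^n$;*

(b) A2 *holds.*

*Proof* If one cluster point lies in $X^*$, then (2.4) shows that the sequence converges to it, and all assertions hold. Suppose that none does. By compactness, $R_k$ and $\|F_k\|$ are bounded above and bounded away from zero.

Let $\omega$ be the modulus of continuity of $F$ on a closed ball containing all points within distance one of the iterates. Then (H) holds with $r=1$ and

$$\varphi(\eta)=\omega(R_0\eta)\big/\inf_kR_k.$$

By (2.9), $\Delta_k\to0$. Under A2 this contradicts Lemma 3.3, which proves (b).

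In general, Lemma 3.2 gives a subsequence along which $\chi_k\to0$ and $x_k\to\bar x$. Here $F(\bar x)\ne0$, and $g_k\to F(\bar x)$ by (2.9). Passing to the limit in (2.6) shows that $\bar x$ solves (3.8). This proves the first assertion, and it is a contradiction in case (a).

It remains to check the sufficient conditions listed in (a). If $\bar x$ solves (3.8) and $x^*\in X^*$, then (1.2) and (3.8) give $F(\bar x)^T(x^*-\bar x)=0$. For paramonotone $F$ this implies $F(\bar x)=F(x^*)=0$. If $x^*\in\operatorname{int}X$, the linear function $F(\bar x)^Tx$ attains its minimum over $X$ at an interior point, so again $F(\bar x)=0$. □

We turn to the rate of convergence. Let $x^*\in X^*$ be the limit of the iterates, and write $R(x)=\operatorname{dist}(x,X^*)$.

**A3** There is $\kappa>0$ such that $\kappa R(x)\le\|F(x)\|$ for all $x\in X$ near $x^*$.

**A4** There is a modulus $\varphi$ such that, for all $x\in X\setminus X^*$ and $y\in R^n$ near $x^*$,

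$$\|F(y)-F(x)\|\le R(x)\,\varphi\big(\|y-x\|/R(x)\big).$$

**Theorem 3.5** *Let Algorithm* 2.1 *generate a sequence converging to $x^*\in X^*$, and let* A3 *and* A4 *hold. Assume one of the following:*

(a) $x^*\in\operatorname{int}X$;

(b) *there is $\mu>0$ with $F(x)^T(x-P_{X^*}[x])\ge\mu R(x)^2$ for all $x\in X$ near $x^*$, as is the case for strongly monotone $F$;*

(c) $\varphi(\eta)=o(\eta^\nu)$ *as* $\eta\to0$.

*Then $\operatorname{dist}(x_k,X^*)\to0$ Q-linearly and $x_k\to x^*$ R-linearly.*

*Proof* Taking the nearest solution for $y$ in A4 gives $\|F_k\|\le\varphi(1)R_k$ for large $k$. Hence (H) holds.

In case (a), $\chi_k=1$ for large $k$. In case (b), suppose that $\chi_k\to0$ along a subsequence. Then $\Delta_k\to0$ there by (2.7). Using (3.2) and (2.6), we obtain

$$(\mu-o(1))R_k^2\le g_k^T(x_k-P_{X^*}[x_k])\le2\chi_kR_k\|g_k\|=o(R_k^2),$$

which is impossible. So Lemma 3.2 applies in cases (a) and (b), and Lemma 3.3 applies in case (c).

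Thus $\Delta:=\inf_k\Delta_k>0$, and (2.4) gives $R_{k+1}^2\le(1-\Delta^2)R_k^2$. The rest is the standard argument for Fejér monotone sequences [13, Chap. 5]. By (2.4), all later iterates lie within distance $R_k$ of $P_{X^*}[x_k]$, so $\|x_k-x^*\|\le2R_k$. □

**Corollary 3.6** *Replace Step* 2 *by any rule satisfying* (1.3). *If $x_k\to x^*\in X^*$ and* A3 *and* A4 *hold, then both conclusions of Theorem* 3.5 *hold, without any of the conditions* (a)–(c).

*Proof* Lemma 2.1, the verification of (H), and the proof of (3.4) use no property of $d_k$ other than $F_k^Td_k<0$. By (1.3), $c_k\ge C_1/C_2$ and $p_k\ge C_1$. Hence (3.4) gives $\inf_k\Delta_k>0$, and we conclude as above. □

*Remark 3.1* A mapping with local Lipschitz constant $L$ satisfies A4 with $\varphi(\eta)=L\eta$. So case (c) covers the setting of [5, Theorems 3.6 and 3.8].

Assumption A4 also holds if $X^*=\{x^*\}$ and $F(x)$ is the sum of a locally Lipschitz mapping and $G(x-x^*)$, where $G$ is continuous and positively homogeneous of degree one. For example, let $F=\nabla(\frac12\|\cdot\|_p^2)$ with $1<p<2$, $n\ge2$ and $0\in X$. This mapping is not Lipschitz in any neighbourhood of the solution $0$, but Theorems 3.4(a) and 3.5(b) apply.

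*Remark 3.2* For the spectral direction $d_{k+1}=-\theta_{k+1}F_{k+1}$ of [2, 3], we have $c_{k+1}=1$ and $p_{k+1}\ge1/\Lambda_k$. Lemmas 3.1 and 3.2 therefore remain valid. If $\varphi(\eta)=o(\sqrt\eta)$, then (3.1) and (3.3) give $\Lambda_k\Delta_k\to0$ in the proof of Lemma 3.2 with no condition on $\chi_k$. So Theorems 3.4 and 3.5 hold for that direction with $1/2$ in place of $\nu$.

## 4 Sharpness of the exponent

**Theorem 4.1** *Let $n\ge4$, $\beta,\sigma,t>0$ and $\rho\in(0,1)$. There exist a compact convex set $X\subset R^n$, a point $x_0\in X$ and a monotone mapping $F\colon R^n\to R^n$ such that:*

(a) *$F$ is Hölder continuous with exponent $\nu$ on bounded sets;*

(b) *$X^*=\{0\}$, and $\|F(x)\|\ge\kappa\|x\|$ on $R^n$ for some $\kappa>0$;*

(c) *for every choice of the $\lambda_k$, Algorithm* 2.1 *converges to a point $\bar x$ with $\|F(\bar x)\|=1$.*

We construct a monotone mapping on $R^3$ and lift it to $R^4$ by the homogenization of Andersen and Ye [14]. Write $x=(r,\zeta)\in R\times R^3$, and let

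$$K=\{(r,\zeta):\|\zeta\|\le r\},\qquad \psi(\eta)=\min\{\max\{\eta,0\},1\}.$$

For fixed $D\ge1$ and $r>0$, put $\pi(x)=D\zeta/r$.

**Lemma 4.2** *Let $\Phi\colon R^3\to R^3$ be bounded, monotone and $\nu$-Hölder continuous. There is a monotone, positively homogeneous mapping $F\colon R^4\to R^4$, $\nu$-Hölder continuous on bounded sets, such that $F(x)^Tx>0$ for $x\notin K$ and*

$$F(x)=D^{-1}\big(-\zeta^T\Phi(\pi(x)),\ r\,\Phi(\pi(x))\big),\qquad x\in K\setminus\{0\}. \tag{4.1}$$

*For $x,x'\in K\setminus\{0\}$ it satisfies*

$$F(x)^Tx'=\frac{rr'}{D^2}\,\Phi(\pi(x))^T\big(\pi(x')-\pi(x)\big). \tag{4.2}$$

*Proof* Let $G(x)$ be the right side of (4.1) on the half-space $r>0$. Direct substitution gives (4.2) for $G$. Hence

$$(G(x)-G(x'))^T(x-x')=\frac{rr'}{D^2}\big(\Phi(\pi(x))-\Phi(\pi(x'))\big)^T(\pi(x)-\pi(x'))\ge0.$$

Let $\vartheta(x)=\psi(3-\|\zeta\|/r)$ for $r>0$, and extend $\vartheta$ and $\vartheta G$ by zero. Let $\Theta$ be the intersection of the polar cone of $K$ with the unit ball, and put

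$$P(x)=\int_\Theta\max\{y^Tx,0\}\,y\,dy.$$

The mapping $P$ is monotone, Lipschitz, positively homogeneous, and zero on $K$. If $x\notin K$, there is a set of $y\in\Theta$ of positive measure for which $y^Tx'>0$ for all $x'$ near $x$. So $P(x)^Tx>0$, and $P$ is strongly monotone near $x$.

The unit vectors with $2r\le\|\zeta\|\le3r$ form a compact set. On balls of a fixed small radius around them, $P$ is strongly monotone with a common constant $\mu>0$. On these balls $\vartheta$ is uniformly Lipschitz, and $G$ is monotone and uniformly bounded. Therefore

$$\big((\vartheta G)(x)-(\vartheta G)(x')\big)^T(x-x')\ge-C\|x-x'\|^2$$

there, for some $C>0$.

Set $F=\vartheta G+(C/\mu)P$. By homogeneity, $F$ is monotone near every nonzero point with $2r\le\|\zeta\|\le3r$. Near any other nonzero point, $\vartheta$ is constant, so $F$ is monotone there too. Thus $F$ is monotone along segments avoiding the origin, and by continuity on $R^4$. It is $\nu$-Hölder on the unit sphere and homogeneous of degree one, hence $\nu$-Hölder on bounded sets. Finally, $F(x)^Tx=(C/\mu)P(x)^Tx>0$ outside $K$. □

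*Proof of Theorem 4.1* It suffices to treat $n=4$. For larger $n$, let $F$ act as the identity on the additional coordinates and use $X\times\{0\}$. We prescribe the iterates first and then build $F$ so that the algorithm generates them.

**Step 1: the iterates.** For a small $\varepsilon_0>0$, put

$$\varepsilon_{k+1}=\varepsilon_k^{\sqrt2},\qquad h_k=\varepsilon_k^{1+4\sqrt2},\qquad H=\log(1/\varepsilon_0),\qquad D=h_0^{-2}.$$

In this proof, $O$, $o$ and $\asymp$ refer to $\varepsilon_0\to0$ and are uniform in all indices. Their constants depend only on $\beta,\sigma,t,\rho$. At the end we fix a sufficiently small $\varepsilon_0$.

We have $H\to\infty$ and $H\varepsilon_k^a=o(1)$ for every fixed $a>0$. Since $7-3\sqrt2>2$ and $7-4\sqrt2>1$,

$$h_k^\nu=\frac{h_k}{\varepsilon_k},\qquad h_k^{\nu/4}=\varepsilon_{k+1},\qquad h_{k+1}=o(\varepsilon_k^2h_k),\qquad h_{k+1}^\nu=o(\varepsilon_kh_k). \tag{4.3}$$

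Let $e_1,e_2,e_3$ be the standard basis of $R^3$. Put $f_k=e_1$ for even $k$ and $f_k=e_2$ for odd $k$. Define

$$a_k=f_k+\varepsilon_ke_3,\qquad a_k^\perp=e_3-\varepsilon_kf_k,\qquad \zeta_k=\sum_{j\ge k}h_ja_j,$$

$$r_k=D+h_k,\qquad x_k=(r_k,\ r_k\zeta_k/D).$$

Then $\pi(x_k)=\zeta_k$ and $x_k\to\bar x=(D,0)$. By (4.3),

$$s_k=x_{k+1}-x_k=-h_k\big[(1,a_k)+o(\varepsilon_k^2)\big]. \tag{4.4}$$

Let $X$ be the closed convex hull of the origin and all the $x_k$.

**Step 2: the values at the iterates.** For each $k$, put $W_k=2t(1+H\varepsilon_k)h_k^\nu$ and

$$\eta_\pm=\frac{(a_k^\perp\pm a_k)^T(\zeta-\zeta_{k+1})}{h_k\|a_k\|^2},\qquad \psi_+=\psi(\eta_+),\qquad \psi_-=\psi(\eta_-+2\psi_+),$$

$$B_k(\zeta)=\tfrac12W_k\big[\psi_+(a_k^\perp+a_k)+\psi_-(a_k^\perp-a_k)\big].$$

Let $[\,\cdot\,]$ denote the difference of a quantity between two points. Since $\psi$ is nondecreasing and 1-Lipschitz,

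$$[\psi_+][\eta_+]+[\psi_-][\eta_-]\ge[\psi_+]^2+[\psi_-]^2-2[\psi_+][\psi_-]\ge0.$$

The left side is a positive multiple of $[B_k]^T[\zeta]$, so $B_k$ is monotone.

At $\zeta_k$ we have $\eta_\pm=\pm1$, so $B_k(\zeta_k)=W_ka_k^\perp$. Clearly $B_k(\zeta_{k+1})=0$. For $\zeta=\zeta_j$ with $j\ge k+2$, and for $\zeta=0$,

$$(a_k^\perp\pm a_k)^T(\zeta-\zeta_{k+1})=-h_{k+1}\varepsilon_{k+1}(1\pm\varepsilon_k)+O(h_{k+2})<0,$$

so $B_k$ vanishes at these points too.

Let $A=\sum_kB_k$. Each $B_k$ has size $O(h_k^\nu)$ and Lipschitz constant $O(h_k^{\nu-1})$. Splitting the sum according to whether $h_k\le\|\zeta-\zeta'\|$, and using $h_{k+1}\le h_k/2$, gives

$$\|A(\zeta)-A(\zeta')\|=O(\|\zeta-\zeta'\|^\nu),\qquad A(0)=0,\qquad \sup\|A\|=O(h_0^\nu). \tag{4.5}$$

We shall apply Lemma 4.2 to

$$\Phi=e_3+A+\sum_{k\ge0}C_k, \tag{4.6}$$

where the $C_k$, defined in Step 4, vanish on the nonnegative orthant. They therefore do not affect the values $F_k$. From (4.1) and (4.3), with $N_k=(0,a_k^\perp)$,

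$$F_k=(0,e_3)+(W_k+h_k/D)N_k+O(\varepsilon_kh_k),\qquad F_{k+1}=(0,e_3)+O(\varepsilon_kh_k). \tag{4.7}$$

**Step 3: the directions.** These values determine $d_{k+1}=-Q_{k+1}F_{k+1}$. Write $\varepsilon,h,N$ for $\varepsilon_k,h_k,N_k$. By (4.7) and (4.4),

$$F_{k+1}-F_k=-\frac{2th}{\varepsilon}\big(1+H\varepsilon+O(\varepsilon)\big)N+O(\varepsilon h),$$

$$N^Ts_k=o(\varepsilon^2h),\qquad \|s_k\|=\sqrt2\,h\,(1+O(\varepsilon^2)).$$

Hence $(F_{k+1}-F_k)^Ts_k=O(\varepsilon h^2)$ and $\theta_{k+1}=(1+O(\varepsilon))/t$. In the notation of (2.8),

$$b=-\frac{\sqrt2}{\varepsilon}\big(1+H\varepsilon+O(\varepsilon)\big)N+O(\varepsilon),\qquad \hat s_k^TF_{k+1}=-\frac{\varepsilon}{\sqrt2}(1+O(\varepsilon)).$$

Since $F_{k+1}=N+O(\varepsilon)$, it follows that

$$TF_{k+1}=-H\varepsilon N+O(\varepsilon),\qquad b^TTF_{k+1}=\sqrt2H(1+o(1)).$$

Therefore

$$d_{k+1}=-\theta_{k+1}\big(TF_{k+1}-(b^TTF_{k+1})\hat s_k\big)=-\frac Ht\big[(1,f_k)+o(1)\big],$$

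$$F_{k+1}^Td_{k+1}=-\theta_{k+1}\|TF_{k+1}\|^2=-\frac{H^2\varepsilon^2}{t}(1+o(1)).$$

By (4.7), the last coordinate of $d_{k+1}$ is $F_{k+1}^Td_{k+1}+O(H\varepsilon h)$.

Now shift the index, using $f_{k-1}=f_{k+1}$ and $\varepsilon_{k-1}^2=\varepsilon_{k+1}$. For $k\ge1$ we obtain

$$-\frac tHd_k=(1,f_{k+1})+o(1),\quad\text{with last coordinate }(1+o(1))H\varepsilon_{k+1}. \tag{4.8}$$

**Step 4: the line searches.** For $k\ge1$, choose $\alpha_k\in\{\beta\rho^i:i\ge0\}$ such that

$$L_k:=\alpha_kH/t\in(\rho h_k^{1/4},h_k^{1/4}].$$

Put $z_k=x_k+\alpha_kd_k$ and $y_k=\pi(z_k)$, and let $r_k'$ be the first coordinate of $z_k$. Then $\|z_k-x_k\|\asymp L_k$ and $L_k^\nu\asymp\varepsilon_{k+1}$.

Writing $d_k=(d^0,d')$, we have $y_k-\zeta_k=(D\alpha_k/r_k')(d'-d^0\zeta_k/D)$. So (4.8) gives

$$\zeta_k-y_k=L_k(f_{k+1}+o(1)),\qquad e_3^T(\zeta_k-y_k)=(1+o(1))L_kH\varepsilon_{k+1}. \tag{4.9}$$

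In particular $\|y_k\|=O(L_k)$, and $A(y_k)=O(\varepsilon_{k+1})$ by (4.5).

Define $\tau_k$ by the linear equation

$$\frac{r_kr_k'}{D^2}\big(e_3+A(y_k)-\tau_kf_{k+1}\big)^T(\zeta_k-y_k)=\frac{\sigma}{\sqrt\rho}\|z_k-x_k\|^2. \tag{4.10}$$

By (4.9), $\tau_k=(1+o(1))H\varepsilon_{k+1}$. Let $q_k=-f_{k+1}$ for $k\ge1$. For $k=0$ put

$$L_0=\min\{\beta,\rho/(2\sigma)\},\qquad \tau_0=H\varepsilon_1,\qquad q_0=-f_1-e_3.$$

For all $k\ge0$ define

$$C_k(\zeta)=\tau_k\,\psi\big(4q_k^T\zeta/L_k-1\big)\,q_k.$$

Each $C_k$ is monotone and vanishes on the nonnegative orthant. Since $\tau_k=O(HL_k^\nu)$ and $L_{k+1}\le L_k/2$, the argument for (4.5) shows that $\sum_kC_k$ is $\nu$-Hölder continuous. So (4.6) satisfies the hypotheses of Lemma 4.2, which now defines $F$.

We have $\Phi=e_3+o(1)$ uniformly on $R^3$, so the last component of $F$ is positive on $K\setminus\{0\}$. Outside $K$, $F(x)^Tx>0$. Thus the origin is the only zero of $F$, and homogeneity gives the error bound. This proves (a) and (b). Also $F(\bar x)=(0,e_3)$.

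Every trial point $x_k+\alpha d_k$ with $\alpha\le\beta$ is within distance $O(H)=o(D)$ of $\bar x$. Such points lie in $K$ and satisfy $F=(0,e_3)+o(1)$. Hence $\gamma_k(\alpha)=1+o(1)$, whatever $\lambda_k$ is.

Let $k\ge1$. At $y_k$, the terms $C_j$ with $j<k$ vanish because $L_k=o(L_j)$. By (4.9), $C_k(y_k)=-\tau_kf_{k+1}$. The remaining terms sum to $O(H\varepsilon_k^2)$, which is $o(L_k)$ because $(1+4\sqrt2)/4<2$. By (4.2) and (4.10),

$$-F(z_k)^Td_k=\big(\sigma/\sqrt\rho+o(1)\big)\alpha_k\|d_k\|^2.$$

So $\alpha_k$ satisfies (2.2). If $\alpha_k/\rho\le\alpha\le\beta$, monotonicity gives

$$-F(x_k+\alpha d_k)^Td_k\le-F(z_k)^Td_k\le\big(\sigma\sqrt\rho+o(1)\big)\alpha\|d_k\|^2,$$

so $\alpha$ violates (2.2). The line search therefore returns exactly $\alpha_k$.

For $k=0$ we have $d_0=-(0,e_3)+o(1)$. Every trial step $\alpha\le1/(2\sigma)$ satisfies (2.2), so the line search returns some $\alpha_0\in[L_0,\beta]$. Define $z_0$, $y_0$ and $r_0'$ accordingly. Then $y_0=-\alpha_0e_3+o(1)$, so $C_0(y_0)=\tau_0q_0$. The other nonconstant terms of (4.6) sum to $O(h_0^\nu+H\varepsilon_2)=o(\varepsilon_1)$.

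In summary, for every $k\ge0$,

$$\Phi(y_k)=(1+o(1))e_3-\tau_kf_{k+1}+O(\varepsilon_{k+1}). \tag{4.11}$$

With $g_k=F(z_k)$, the multiplier $\xi_k=g_k^T(x_k-z_k)/\|g_k\|^2$ satisfies $\xi_0\asymp1$ and $\xi_k\asymp h_k^{1/2}$ for $k\ge1$.

**Step 5: the projections.** It remains to prove that $P_X[x_k-\xi_kg_k]=x_{k+1}$. It suffices to verify

$$(\xi_kg_k+s_k)^T(x-x_{k+1})\ge0 \tag{4.12}$$

for $x=0$ and for $x=x_j$ with $j\ne k+1$. By (4.2), $g_k^Tz_k=0$, so

$$g_k^Tx_{k+1}=\xi_k\|g_k\|^2+g_k^Ts_k=O(\xi_k).$$

For $x=0$, (4.4) shows that the left side of (4.12) is at least $Dh_k/2-O(\xi_k^2)$. This is positive, because $\xi_k^2=O(h_k)$ for $k\ge1$ and $Dh_0\to\infty$.

For $x=x_j$, put $M=\max\{h_j,h_{k+1}\}$, so that $\|x_j-x_{k+1}\|=O(M)$. By (4.11),

- $\Phi(y_k)^Ta_l\ge\varepsilon_k/2$ for $l\le k$;
- $\Phi(y_k)^Ta_{k+1}=-(1+o(1))H\varepsilon_{k+1}$;
- $\Phi(y_k)^Ta_l=O(H\varepsilon_{k+1})$ for $l\ge k+2$.

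The vector $\zeta_j-\zeta_{k+1}$ equals $\sum_{l=j}^kh_la_l$ if $j\le k$, and $-\sum_{l=k+1}^{j-1}h_la_l$ if $j\ge k+2$. In both cases $\Phi(y_k)^T(\zeta_j-\zeta_{k+1})\ge\varepsilon_{k+1}M$. By (4.2),

$$g_k^T(x_j-x_{k+1})=\frac{r_k'r_j}{D^2}\Phi(y_k)^T(\zeta_j-\zeta_{k+1})+\Big(\frac{r_j}{r_{k+1}}-1\Big)g_k^Tx_{k+1}.$$

The last term is $O(M\xi_k/D)=o(\varepsilon_{k+1}M)$. Hence the left side of (4.12) is at least

$$M\big(\xi_k\varepsilon_{k+1}/2-O(h_k)\big).$$

This is positive, since $\xi_k\varepsilon_{k+1}$ is at least a constant multiple of $h_k^{1/2+\nu/4}$ and $1/2+\nu/4<1$.

Fix $\varepsilon_0$ small enough for all these inequalities. By induction, Algorithm 2.1 started at $x_0$ generates the prescribed sequence. It converges to $\bar x$, where $\|F(\bar x)\|=1$. This proves (c). □

## 5 Conclusion

For solvable monotone equations, the Lipschitz hypothesis in the global convergence theorem of Ou and Li can be weakened to a modulus of continuity $o(h^\nu)$, with $\nu=4\sqrt2/(1+4\sqrt2)$, without changing the algorithm. In dimension at least four it cannot be weakened to $O(h^\nu)$. Failure requires a solution of the variational inequality (3.8) that is not a zero of $F$, so continuity alone is enough for unconstrained or paramonotone problems. Linear convergence extends to non-Lipschitz mappings under the conditions of Theorem 3.5.

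The counterexample concerns exact arithmetic, and its feasible set is generated by infinitely many points. We do not know whether a smaller exponent suffices for polyhedral sets or in dimensions two and three.
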